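# Jeffreys priors for mixture order selection: spurious components and minimal group sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jeffreys prior of a Gaussian mixture with unknown weights, means and covariance matrices has an improper posterior. The classical remedy keeps only the allocations that give at least $m$ observations to every component. In dimension $d$ it restores properness exactly when $m\ge d+1$. We show that selecting the number of components requires more. For fixed $d$ and $m\ge d+1$, and $n$ observations from a finite Gaussian mixture, we find the limit law of the Bayes factors under the exact Jeffreys prior. Each superfluous component collapses onto $m$ observations lying almost in a hyperplane, and multiplies the marginal likelihood by a factor of order $n^\kappa$, where $\kappa=md/(m-d)-(d+1)(d+2)/4$. Over a bounded range of orders extending beyond the true one, the posterior on the order is therefore consistent if and only if $m\ge4$ when $d=1$, and $m\ge d+5$ when $d\ge2$.

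**Keywords:** Noninformative prior, mixture of distributions, improper prior, data-dependent prior, Bayes factor, inconsistency, stable law.

## 1. Introduction

The search for a default Bayesian analysis of finite mixtures has a long history, for which we refer to McLachlan and Peel (2000) and Frühwirth-Schnatter (2006). We are concerned with the Gaussian mixture on $\mathbb R^d$,

$$f_\psi(x)=\sum_{i=1}^k p_i\,\phi_{\theta_i}(x),\qquad \theta_i=(\mu_i,\Sigma_i),\qquad \sum_{i=1}^kp_i=1,\tag{1}$$

with all parameters unknown. Its likelihood is a sum over the allocations of the observations to the components. The terms in which a component receives too few observations are not integrable against the usual improper priors. Grazian and Robert (2015, 2018) asked whether the Jeffreys prior of the mixture itself escapes this difficulty. They concluded, for $d=1$, that it does not, and turned to a hierarchical prior.

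An older remedy keeps the prior and discards the offending terms. Diebolt and Robert (1994) required two observations in each univariate component. Wasserman (2000) recast this constraint as a data-dependent prior, and showed that it yields second-order correct intervals in some mixtures where no fixed prior does. Stoneking (2014) recast it as a prior on allocations. These works take $k$ as given. With proper priors, the posterior on $k$ is consistent under regularity conditions (Nobile, 1994; Chambaz and Rousseau, 2008; see also Hairault et al., 2022). Well-known failures come from misspecified components (Cai et al., 2021) or from the partition distribution of an infinite mixture (Miller and Harrison, 2014). One might thus hope that, in a well-specified finite mixture, the Jeffreys prior works once its infinite terms are removed.

We show that it does not, and determine how much more must be removed. Suppose that every component must receive at least $m\ge d+1$ observations, with $m$ fixed, and that the data come from a Gaussian mixture with $k_0$ components. We prove that the Bayes factor of $k_0+s$ against $k_0$ components, divided by $n^{s\kappa}$, has a positive and finite limit in distribution, where

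$$\kappa=\frac{md}{m-d}-\frac{(d+1)(d+2)}4.\tag{2}$$

For $d=1$ and the customary $m=2$, each superfluous component is *favoured* by a factor of order $\sqrt n$. Consistency over a bounded range of orders requires four observations per component when $d=1$ and $d+5$ when $d\ge2$, and these numbers suffice. The parameter space is not truncated, and the true components need only be distinct.

The groups responsible are those behind the spurious likelihood maxima of Day (1969): a few observations that happen to lie close to a hyperplane. Poisson limits for close pairs and flat triangles are due to Silverman and Brown (1978) and Grimmett and Janson (2003), and stable limits for $U$-statistics were studied by Dabrowski et al. (2002). Our main task is to show that such groups dominate the entire marginal likelihood, including its singular and noncompact regions, although no closed form of the prior is available. To our knowledge, the limit law and the threshold are new.

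Section 2 defines the constrained posterior. Section 3 gives two estimates on the Jeffreys prior and derives the limit law. Section 4 identifies the constraints that give consistency. Section 5 shows that some common independent priors are inconsistent for every fixed $m$, and Section 6 concludes.

## 2. Jeffreys priors for constrained mixture models

Let $\Theta$ be the set of pairs $(\mu,\Sigma)$ with $\Sigma$ positive definite, and let $\Psi_k$ be the parameter space of (1), with positive weights. Put

$$a=(d+1)(d+2)/4,\qquad N_k=2ak-1,$$

so that $\dim\Theta=2a-1$ and $\dim\Psi_k=N_k$. With $\mathcal I$ the Fisher information matrix of one observation, the Jeffreys prior is

$$J_k(d\psi)=|\mathcal I(\psi)|^{1/2}d\psi.$$

We write $\nu=J_1\propto|\Sigma|^{-(d+2)/2}d\mu\,d\Sigma$. Invertible affine maps of $\mathbb R^d$ act transitively on $\Theta$ and preserve both $\nu$ and the Fisher–Rao distance.

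An allocation $z\in\{1,\dots,k\}^n$ is *admissible* if each of its $k$ groups has at least $m$ elements. The constrained marginal likelihood is

$$M_k=\sum_{z\text{ admissible}}\int\prod_{l=1}^np_{z_l}\phi_{\theta_{z_l}}(X_l)\,J_k(d\psi).\tag{3}$$

Dividing the integrand by $M_k$ gives the constrained posterior of $(z,\psi)$.

Throughout, $d,m,k$ are fixed. The $X_l$ are i.i.d. with density $f_0=f_{\psi_0}$, where $\psi_0\in\Psi_{k_0}$ has distinct components. We put $L_0=\prod_lf_0(X_l)$ and $h(f,g)=\|\sqrt f-\sqrt g\|_2$. The positive constants $c,C$ may change from line to line. Three groups of elementary facts will be used.

*Conjugacy.* For an $r$-tuple $(x_l)_{l\in I}$ in general position, with $r\ge d+1$ and mean $\bar x_I$, let

$$S_I=\sum_{l\in I}(x_l-\bar x_I)(x_l-\bar x_I)^{\mathsf T},\qquad V_I=|S_I|^{1/2},\qquad g_I(x)=\bar x_I+S_I^{1/2}x.$$

Let $Q_r$ be the law under which $\Sigma$ is inverse Wishart with $r$ degrees of freedom and identity scale, and $\mu\mid\Sigma\sim\mathcal N(0,\Sigma/r)$. For a constant $b_r\in(0,\infty)$,

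$$\prod_{l\in I}\phi_\theta(x_l)\,\nu(d\theta)=b_rV_I^{-r}\,(g_IQ_r)(d\theta),\tag{4}$$

where $g_IQ_r$ is the image of $Q_r$. Under $Q_r$, the variables $|\mu|$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ have finite moments of some positive order.

*Flat tuples.* Arrange the tuple as an $r\times d$ matrix $x$, and let $y$ denote its first $d-1$ columns. Write the last column as $u+\zeta$, where $u$ lies in the $d$-dimensional span of $\mathbf 1$ and $y$, and $\zeta$ is orthogonal to that span. Then

$$V=v(y)|\zeta|,\qquad \int v(y)^{-(r-d)}e^{-c|y|^2}dy<\infty.\tag{5}$$

Here $v(y)$ is the analogue of $V$ for $y$, and $v=1$ if $d=1$. The integral is finite because, for standard Gaussian $y$, Gram–Schmidt expresses $v$ as a product of independent chi variables with $r-1,\dots,r-d+1$ degrees of freedom. Integrating over $\zeta$ first gives

$$\int_{V\le\epsilon}e^{-c|x|^2}dx\le C\epsilon^{r-d}.\tag{6}$$

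In particular $P(V_I\le\epsilon)\le C\epsilon^{r-d}$ under $f_0$. The natural scale of the smallest $V_I$ among the $r$-tuples of the sample is therefore

$$\epsilon_r=n^{-r/(r-d)}.$$

*Identifiability.* Distinct Gaussian densities are linearly independent over the polynomials: restrict to a generic line and compare rates of decay. Hence finite Gaussian mixtures are identifiable, and $\mathcal I(\psi)$ is nonsingular when the components are distinct. Moreover, the formula for the Hellinger affinity of two Gaussians shows that

$$\int\min(\phi_\theta,\phi_\vartheta)\to0\quad\text{as $\theta$ leaves every compact subset of }\Theta,\tag{7}$$

uniformly for $\vartheta$ in a compact set.

If $\|f_\psi-f_0\|_1\to0$ in $\Psi_k$, then (7) confines every component of nonvanishing weight to a compact set. By identifiability, the mixing measures converge weakly to the true one. Consequently, when $\|f_\psi-f_0\|_1$ is small enough:

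- **(I1)** We have $k\ge k_0$, and $k_0$ of the components have weights at least $c$ and parameters in a fixed compact set $\mathcal K$.
- **(I2)** If $k=k_0$, then $\psi$ is within $C\|f_\psi-f_0\|_1$ of a relabelling of $\psi_0$.

The second statement uses the injectivity of the derivative of $\psi\mapsto f_\psi$ at $\psi_0$.

## 3. Properness and limits for prior and posterior distributions

### 3.1 Size of Jeffreys priors

#### 3.1.1 Narrow components

The first lemma rests on the missing information principle (Louis, 1982). Grazian and Robert (2018) use the resulting upper bound for the weights, and Cortés Oyarce and Petrache (2026) estimate the missing information for separated components. Here the weights tend to zero and the components are narrow, but not distant.

For $k=k'+s$, reparametrize (1) as

$$f_\psi=w_0f_\chi+\sum_{i=1}^sw_i\phi_{\theta_i},\qquad \chi\in\Psi_{k'},\qquad w_0=1-\sum_{i=1}^sw_i.$$

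**Lemma 3.1.** *There is a function $0\le\rho\le1$ such that*

$$J_k(d\psi)=\rho(\psi)\,w_0^{ak'-1}J_{k'}(d\chi)\prod_{i=1}^sw_i^{a-1}dw_i\,\nu(d\theta_i).\tag{8}$$

*Suppose that $\chi$ stays in a compact set of parameters with distinct components, that $w_0\ge1/2$, and that, for $1\le i,j\le s$,*

$$w_i/w_j=O(1),\qquad |\Sigma_i|^{1/2}/w_i\to0,\qquad \int\min(\phi_{\theta_i},\phi_{\theta_j})\to0\quad(i\ne j).$$

*Then $\rho(\psi)\to1$.*

*Proof.* Put $\varphi_0=f_\chi$ and $\varphi_i=\phi_{\theta_i}$, and let $Y\in\{0,\dots,s\}$ indicate which of these densities generated $X$. The information matrix of $(X,Y)$ is block diagonal. Its blocks are the multinomial information, with determinant $(w_0\cdots w_s)^{-1}$, and the matrices $w_0\mathcal I(\chi)$ and $w_i\mathcal I(\theta_i)$. Its Jeffreys prior is thus (8) with $\rho=1$. Discarding $Y$ decreases the information, so $\rho\le1$.

Let $U$ be the score of $(X,Y)$, standardized block by block to have identity covariance. The corresponding score of $X$ is $E(U\mid X)$, whence

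$$\rho^2=\det\{\mathrm{Id}-E\operatorname{Var}(U\mid X)\}.$$

Each coordinate of $U$ is a combination, with coefficients bounded by one, of at most $s+1$ variables $w_i^{-1/2}\mathbb 1\{Y=i\}u(X)$. Here $u$ is either $1$ or a standardized score of $\varphi_i$, so that $\int u^4\varphi_i\le C$. With $\pi_i=w_i\varphi_i/f_\psi$, the expected conditional variance of such a variable is $\int u^2(1-\pi_i)\varphi_i$. By the Cauchy–Schwarz inequality, this is at most

$$C\Big\{\sum_{j\ne i}w_i^{-1}\int\min(w_i\varphi_i,w_j\varphi_j)\Big\}^{1/2}.$$

The terms with $i,j\ge1$ tend to zero by assumption. For the others, $f_\chi\le C$ gives

$$\int\min(w_i\varphi_i,w_0\varphi_0)\le w_i\int\min\big(\phi_{(0,\mathrm{Id})},\,C|\Sigma_i|^{1/2}/w_i\big)=o(w_i).$$

Therefore $E\operatorname{Var}(U\mid X)\to0$. ∎

Taking $k'=1$ and using $a>1$, we obtain

$$J_k(d\psi)\le dp\prod_{i=1}^k\nu(d\theta_i).\tag{9}$$

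#### 3.1.2 Hellinger balls

Bound (9) is too crude where components merge. The next lemma shows that, even there, a Hellinger ball has locally no more Jeffreys mass than in a regular model, up to logarithms. Its last step is the classical combination of integral geometry and Bézout's theorem (see Yomdin and Comte, 2004).

Write $\theta^+=(\mu,2\Sigma)$. Let $\mathcal B(\theta)$ be the Fisher–Rao ball about $\theta$ with a fixed radius, small enough that

$$\phi_{\theta'}\le C\phi_{\theta^+}\quad\text{for all }\theta'\in\mathcal B(\theta).\tag{10}$$

By affine invariance, the radius, the constant and $\nu(\mathcal B(\theta))$ do not depend on $\theta$.

**Lemma 3.2.** *There are $C,\eta_0>0$, depending only on $d$ and $k$, such that for all $\eta<\eta_0$ and all $\vartheta_1,\dots,\vartheta_k\in\Theta$,*

$$J_k\{\psi:\ h(f_\psi,f_0)\le\eta,\ \theta_i\in\mathcal B(\vartheta_i)\text{ for all }i\}\le\eta^{N_k}\log^C(1/\eta).$$

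*Proof.* Put $N=N_k$ and $\ell=\log(1/\eta)$. By (9), the part where $\min_ip_i<\eta^N$ has mass $O(\eta^N)$. Cover the rest by $O(\ell^C)$ cells, on each of which every $p_i$ varies by at most a factor two and every $\theta_i$ stays in a set of diameter $1/\ell$. Let $\Omega$ be the intersection of a cell with the Hellinger ball, and fix $\psi^*\in\Omega$. It suffices to prove that $J_k(\Omega)\le C\ell^N\eta^N$.

Choose affine maps $g_i$ sending $o=(0,\mathrm{Id})$ to $\theta_i^*$, and write $\theta_i=g_iu_i$. We use the coordinates $t=(p_1,\dots,p_{k-1},u_1,\dots,u_k)\in\mathbb R^N$. On $\Omega$ we have $|u_i-o|\le C/\ell$, and so

$$\big|\log\phi_{\theta_i}(x)-\log\phi_{\theta_i^*}(x)\big|\le C(1+|g_i^{-1}x|^2)/\ell.\tag{11}$$

Define

$$\tau(x)=\sum_i\phi_{(\theta_i^*)^+}(x)\,\mathbb 1\{|g_i^{-1}x|^2>A\ell\},\qquad \bar f=f_{\psi^*}+\tau,$$

where $A=A(d,k)$ is large enough that $\int\tau\le\eta^{4N+4}$. By (10) and (11),

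$$c(f_\psi+\tau)\le\bar f\le C(f_\psi+\tau)\qquad(\psi\in\Omega).$$

The $L^2$-valued map $\Phi(t)=(f_\psi-f_{\psi^*})/\bar f^{1/2}$ therefore satisfies $\|\Phi(t)\|\le Ch(f_\psi,f_{\psi^*})\le C\eta$ on $\Omega$.

For a unit vector $v$, split $v^{\mathsf T}\mathcal Iv=\int(\partial_vf_\psi)^2/f_\psi$ according to whether $\tau\le f_\psi$. Where this holds, the integral is at most $C\|\partial_v\Phi\|^2$. The complement has probability at most $\int\tau$ under $f_\psi$. The fourth moment of the score is bounded by that of the complete-data score, hence by $C\eta^{-4N}$. By Cauchy–Schwarz, the complement contributes at most $C\eta^2$. Thus

$$v^{\mathsf T}\mathcal Iv\le C(\|\partial_v\Phi\|^2+\eta^2).\tag{12}$$

Since $\bar f\ge p_i^*\phi_{\theta_i^*}$, each map $u\mapsto\phi_{g_iu}/\bar f^{1/2}$ extends holomorphically to a fixed complex polydisc about $o$, with $L^2$ norm at most $C\eta^{-N/2}$. Truncating the Taylor series gives a polynomial map $\widetilde\Phi$ of degree $O(\ell)$ which, together with its derivative, is within $\eta$ of $\Phi$ on $\Omega$. The polynomial map $P(t)=(\widetilde\Phi(t),\eta t)$ takes values in a finite-dimensional Euclidean space. By (12),

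$$\|P\|\le C\eta,\qquad |\mathcal I|^{1/2}\le C|P'^{\mathsf T}P'|^{1/2}\qquad\text{on }\Omega.$$

Let $G$ be a standard Gaussian matrix mapping that space to $\mathbb R^N$. For fixed $t$, the variable $|\det GP'|/|P'^{\mathsf T}P'|^{1/2}$ is distributed as the absolute determinant of a standard Gaussian $N\times N$ matrix. Also $E|GP|^2\le C\eta^2$. The Markov and Cauchy–Schwarz inequalities then give, for a large constant $C'$,

$$|P'^{\mathsf T}P'|^{1/2}\le C\,E\big[|\det GP'|\,\mathbb 1\{|GP|\le C'\eta\}\big].$$

By Bézout's theorem, each point of $\mathbb R^N$ has $O(\ell^N)$ preimages under $GP$ at which the Jacobian is nonzero. Integrating over $\Omega$ and applying the area formula yields $J_k(\Omega)\le C\ell^N\eta^N$. ∎

Integrating over the centres $\vartheta_i$ and using Fubini's theorem, we deduce that for nonnegative functions $u_1,\dots,u_k$,

$$\int_{h(f_\psi,f_0)\le\eta}\prod_iu_i(\theta_i)\,J_k(d\psi)\le C\eta^{N_k}\log^C(1/\eta)\prod_i\int\sup_{\mathcal B(\vartheta)}u_i\ \nu(d\vartheta).\tag{13}$$

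### 3.2 Constrained posterior distributions

#### 3.2.1 Properness

**Lemma 3.3.** *Let $k\ge2$ and $n\ge km$. Almost surely, $M_k<\infty$ if and only if $m\ge d+1$.*

*Proof.* Sufficiency follows from (4) and (9). If $m\le d$, some admissible allocation has a group of size $m$, which lies in a hyperplane. Let $g$ be the affine map that fixes this hyperplane pointwise and halves the distance to it. Replacing $\theta$ by $g\theta$ preserves $\nu$, halves $|\Sigma|^{1/2}$, and multiplies the likelihood of the group by $2^m$.

For a small closed ball $\mathcal C\subset\Theta$, the sets $g^j\mathcal C$, $j\ge1$, are disjoint. Apply Lemma 3.1 with $s=1$, with $w_1\in[1/4,1/2]$, and with $\chi$ in a small closed ball of parameters with distinct components. Then $\rho\to1$ uniformly on $g^j\mathcal C$ as $j\to\infty$. Infinitely many of these sets thus contribute at least a fixed positive amount to (3). ∎

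The case $m=0$, $d=1$ is the improperness theorem of Grazian and Robert (2015). From now on, $m\ge d+1$.

#### 3.2.2 The flattest groups of the sample

For $I\subset\{1,\dots,n\}$ with $|I|=m$, define

$$W_I=\frac{(\epsilon_m/V_I)^m}{\prod_{l\in I}f_0(X_l)}.$$

Put $\beta=1-d/m\in(0,1)$ and $\xi_j=T_j^{-1/\beta}$, where $T_1<T_2<\cdots$ are the points of a unit Poisson process on $(0,\infty)$. Let $\omega_j$ be the volume of the unit ball of $\mathbb R^j$.

**Lemma 3.4.** *There is a constant $\lambda\in(0,\infty)$, equal to $\sqrt m\,\omega_{m-1}$ when $d=1$, such that the decreasing rearrangement of $(W_I)$ converges in distribution in $\ell^1$ to $(\lambda/m!)^{1/\beta}(\xi_j)_{j\ge1}$. For every $t>0$, the tuples with $W_I>t$ are pairwise disjoint with probability tending to one, and the maximum of $V_I/\epsilon_m+\epsilon_m/V_I$ over these tuples is $O_P(1)$.*

*Proof.* Let $F(x)=\prod_{l=1}^mf_0(x_l)$ and $\epsilon=\epsilon_mt^{-1/m}$, so that $\epsilon^{m-d}=n^{-m}t^{-\beta}$. Substituting $\zeta=\epsilon\zeta'/v(y)$ in (5) gives

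$$n^mt^\beta P(W_I>t)=\int v(y)^{-(m-d)}F\,\mathbb 1\{|\zeta'|^mF<1\}\,d\zeta'\,du\,dy,$$

with $F$ evaluated at $(y,u+\epsilon\zeta'/v(y))$. Where the indicator is nonzero, $F$ is bounded both by $Ce^{-c(|y|^2+|u|^2)}$ and by $C(1+|\zeta'|)^{-m}$. A weighted geometric mean of the two bounds gives

$$F\le Ce^{-c(|y|^2+|u|^2)}(1+|\zeta'|)^{-m+1/2}.$$

Since $\zeta'$ has dimension $m-d$, this and (5) provide an integrable dominating function. Hence $n^mt^\beta P(W_I>t)$ is bounded uniformly in $n$ and $t$, and for fixed $t$ it converges to

$$\lambda=\omega_{m-d}\int v(y)^{-(m-d)}F(y,u)^{d/m}\,du\,dy.$$

For $d=1$ the integral equals $\sqrt m\int f_0=\sqrt m$. The uniform bound also gives

$$E\sum_IW_I\mathbb 1\{W_I\le t\}\le Ct^{1-\beta}.\tag{14}$$

Call a tuple *$\delta$-regular* if its points have norm at most $1/\delta$ and all $d\times d$ minors of $(\mathbf 1,y)$ have absolute value at least $\delta$. The same computation, restricted to regular tuples, gives a constant $\lambda_\delta$ that increases to $\lambda$ as $\delta\downarrow0$. The limiting expected number of irregular tuples with $W_I>t$ is therefore arbitrarily small.

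Fix $\delta$ and $t$. A regular tuple with $W_I>t$ has $V_I\le C\epsilon_m$ and $|\zeta|\le C\epsilon_m$. Given any $d$ of its points and the first $d-1$ coordinates of another point, the last coordinate of that point is confined to an interval of length $C\epsilon_m$. The expected number of pairs of such tuples with exactly $j$ common indices is thus at most

$$\begin{cases}Cn^{2m-j}\epsilon_m^{2(m-d)}=Cn^{-j},&1\le j<d,\\[2pt] Cn^{2m-j}\epsilon_m^{2m-d-j}=C(n\epsilon_m)^{m-j},&d\le j<m.\end{cases}\tag{15}$$

Both bounds tend to zero. This proves disjointness and the bound on $V_I/\epsilon_m$. The bound on $\epsilon_m/V_I$ follows from (6) and a union bound.

We now use Theorem 2 of Arratia et al. (1989). Suppose that each event of a finite family is independent of the collection of events outside its neighbourhood. Then the indicators are within total variation distance $4(B_1+B_2)$ of independent Poisson variables with the same means. Here $B_1$ sums $P(A)P(A')$ over neighbouring pairs, including $A=A'$, and $B_2$ sums $P(A\cap A')$ over distinct neighbouring pairs.

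Take the events that $I$ is regular and $W_I$ falls in a given one of finitely many disjoint subintervals of $(t,\infty)$. Two events are neighbours when their tuples intersect. Then $B_1=O(1/n)$, and $B_2\to0$ by (15). Letting $\delta\downarrow0$, the points $W_I$ converge on every $(t,\infty)$ to a Poisson process with tail intensity $(\lambda/m!)t^{-\beta}$. By (14), the ranked points converge in $\ell^1$. ∎

#### 3.2.3 The other allocations

Let $\mathcal U_n\subset\Psi_{k_0}$ be the set of parameters within Euclidean distance $n^{-1/3}$ of a relabelling of $\psi_0$. For $k=k_0+s$ with $s\ge0$, call $(z,\psi)$ *principal* if both of the following hold:

- Exactly $s$ groups of $z$ have size $m$, and the others are larger.
- The components of the larger groups, with their weights renormalized, form a parameter $\chi\in\mathcal U_n$.

No pair is principal when $k<k_0$. Let $R_k$ be the contribution of the nonprincipal pairs to (3).

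**Lemma 3.5.** *If $k\le k_0$, then $R_k/L_0=O_P(n^{-B})$ for every $B>0$. If $k=k_0+s$ with $s\ge1$, then for some $\delta>0$,*

$$R_k/L_0=O_P\big(n^{-N_{k_0}/2+s\kappa-\delta}\big).$$

*Proof.* We combine a change of measure with tests, as in Ghosal et al. (2000). Fix $B$. Let $\mathcal G$ be the event that $|X_l|\le\log n$ for all $l$, and that $V_I\ge\epsilon_r/\log n$ whenever $|I|=r\in\{m,m+1\}$. By (6), its probability tends to one. One more requirement will be added to $\mathcal G$ below.

Let $P_\psi$ be the joint law of the sample and its allocation $Z$ under $\psi$. By Tonelli's theorem,

$$E[\mathbb 1_{\mathcal G}R_k/L_0]=\int P_\psi\big(\mathcal G,\ Z\text{ admissible},\ (Z,\psi)\text{ not principal}\big)\,J_k(d\psi).\tag{16}$$

Let $q_r(\theta)$ be the probability that $r$ independent draws from $\phi_\theta$ all have norm at most $\log n$ and have $V\ge\epsilon_r/\log n$. Given an admissible $Z$, the probability of $\mathcal G$ is at most $\prod_iq_{r_i}(\theta_i)$, for any $r_i\in\{m,m+1\}$ not exceeding the respective group sizes. By (4), a rescaling of (6), and a dyadic decomposition in $V$,

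$$\int q_r\,d\nu=b_r\int_{\max|x_l|\le\log n,\ V\ge\epsilon_r/\log n}V^{-r}dx\le\epsilon_r^{-d}\log^Cn.\tag{17}$$

We split (16) into three regions.

*Extreme parameters.* Let $\Theta_n=\{\theta:|\mu|,\|\Sigma\|,\|\Sigma^{-1}\|\le n^A\}$. The tuples in (17) satisfy $|\bar x|,\|S\|,\|S^{-1}\|\le n^C$. By (4) and the moment property of $Q_m$,

$$\int_{\Theta\setminus\Theta_n}q_m\,d\nu\le n^{C-cA},$$

with $c,C$ independent of $A$. By (9) and (17), the region where some $\theta_i\notin\Theta_n$ contributes $O(n^{-B})$ once $A$ is large. The rest of the parameter space has $J_k$-mass at most $n^{A'}$ for some $A'$, and we restrict attention to it.

*Distant densities.* Put $\eta_n=n^{-1/2}\log n$. On $\Theta_n$, the map $\theta\mapsto\phi_\theta\in L^1$ has a Lipschitz constant polynomial in $n$. The densities with $h(f_\psi,f_0)>\eta_n$ can therefore be covered by polynomially many $L^1$ balls of radius $n^{-A'-B-1}$, with centres $f_j$ among these densities.

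Add to $\mathcal G$ the requirement that $\prod_lf_j(X_l)\le L_0$ for every $j$. Both error probabilities of each of these likelihood ratio tests are at most

$$\Big(\int\sqrt{f_jf_0}\Big)^n\le e^{-(\log n)^2/2}.$$

So the probability of $\mathcal G$ under $f_0$ still tends to one, while $P_\psi(\mathcal G)=O(n^{-A'-B})$ throughout this region. Its contribution is $O(n^{-B})$.

*Close densities.* Suppose that $h(f_\psi,f_0)\le\eta_n$. By (I1), this region is eventually empty if $k<k_0$. Otherwise, up to finitely many labellings, the first $k_0$ components have weights at least $c$ and parameters in $\mathcal K$.

Outside an event of $P_\psi$-probability $O(e^{-c\sqrt n})$, every component of weight at least $n^{-1/2}$ receives more than $m$ observations. That event contributes $O(n^{-B})$, and we discard it. If the last $s$ groups then all have size $m$, their weights are below $n^{-1/2}$. This implies $\|f_\chi-f_0\|_1=O(\eta_n)$, so the pair is principal by (I2). This settles the case $s=0$.

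For $s\ge1$, a nonprincipal pair must have at least $m+1$ observations in one of its last $s$ groups. Apply (13) with $\mathbb 1_{\mathcal K}$ for the first $k_0$ components, $q_{m+1}$ for that group, and $q_m$ for the remaining ones. By (10),

$$\sup_{\mathcal B(\vartheta)}q_r\le Cq_r(\vartheta^+),$$

and the map $\vartheta\mapsto\vartheta^+$ multiplies $\nu$ by a constant. By (17), the contribution is at most

$$\eta_n^{N_k}\epsilon_m^{-d(s-1)}\epsilon_{m+1}^{-d}\log^Cn\le n^{-N_{k_0}/2+s\kappa}\,(\epsilon_m/\epsilon_{m+1})^d\log^{C'}n.$$

The ratio $\epsilon_m/\epsilon_{m+1}$ is a negative power of $n$. Taking $B$ large and applying Markov's inequality completes the proof. ∎

#### 3.2.4 Limit law of the Bayes factors

Put

$$e_s(\xi)=\sum_{j_1<\dots<j_s}\xi_{j_1}\cdots\xi_{j_s},\qquad \gamma=b_m\,\Gamma(m+a)\,(\lambda/m!)^{1/\beta}.$$

Each $e_s(\xi)$ is almost surely positive and finite, and $e_1(\xi)$ has a positive stable law of index $\beta$.

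**Theorem 3.1.** *Fix $d\ge1$ and $m\ge d+1$, and let the data be i.i.d. from a Gaussian mixture with $k_0$ distinct components and positive weights. Let $\kappa$ be given by (2).*

*(i) For $k<k_0$, $M_k/M_{k_0}\to0$ in probability.*

*(ii) Jointly over any finite set of integers $s\ge1$,*

$$n^{-s\kappa}\,\frac{M_{k_0+s}}{M_{k_0}}\ \Longrightarrow\ \frac{(k_0+s)!}{k_0!}\,\gamma^s\,e_s(\xi).$$

*(iii) Draw from the constrained posterior with $k_0+s$ components. With probability tending to one, exactly $s$ groups have size $m$. For their components, $np_i$ and $n^{m/(m-d)}|\Sigma_i|^{1/2}$ are bounded away from zero and infinity in probability. When $s=1$, the ranked posterior probabilities of the candidates for the small group converge in distribution to $(\xi_j/\sum_i\xi_i)_{j\ge1}$.*

*Proof.* Define

$$M^*=\int_{\mathcal U_n}\prod_{l=1}^nf_\chi(X_l)\,J_{k_0}(d\chi).$$

On the ball of radius $n^{-1/2}$ about $\psi_0$, Taylor's formula shows that the log-likelihood ratio is uniformly $O_P(1)$. The density of $J_{k_0}$ is continuous and positive at $\psi_0$. Hence

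$$L_0/M^*=O_P(n^{N_{k_0}/2}).\tag{18}$$

Let $k=k_0+s$ with $s\ge0$. To describe a principal pair, choose the labels of the small groups in one of $\binom ks$ ways, and then their contents, an ordered family of disjoint $m$-tuples $I_1,\dots,I_s$. Write $I_*$ for their union.

Apart from the factor $w_0^{n-sm}$, the sum over allocations of the other observations is $\prod_{l\notin I_*}f_\chi(X_l)$ times a probability. This is the probability that independent labels, drawn from the membership probabilities under $\chi$, put more than $m$ observations in each of the $k_0$ groups. It tends to one uniformly in $\chi\in\mathcal U_n$ and $I_*$, because a positive fraction of the sample lies in the unit ball, where all membership probabilities are bounded below. Moreover,

$$\sup_{\chi\in\mathcal U_n}\max_l\Big|\log\frac{f_\chi(X_l)}{f_0(X_l)}\Big|\le Cn^{-1/3}\big(1+\max_l|X_l|^2\big)=o_P(1).$$

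The sum is therefore, uniformly,

$$(1+o_P(1))\prod_{l=1}^nf_\chi(X_l)\Big/\prod_{l\in I_*}f_0(X_l).$$

Inserting (8) and (4), we obtain

$$M_k-R_k=(1+o_P(1))\binom ksM^*D_n\,(b_m\epsilon_m^{-m})^s\sum_{I_1,\dots,I_s\text{ disjoint}}\bar\rho(I_1,\dots,I_s)\prod_{i=1}^sW_{I_i},\tag{19}$$

where

$$D_n=\frac{\Gamma(m+a)^s\,\Gamma(n-sm+ak_0)}{\Gamma(n+ak)}\sim\Gamma(m+a)^sn^{-s(m+a)}.$$

Here $\bar\rho$ is the mean of $\rho$ under the following independent draws:

- $\chi$ comes from the normalized integrand of $M^*$;
- $(w_0,\dots,w_s)$ is Dirichlet with parameters $(n-sm+ak_0,m+a,\dots,m+a)$;
- $\theta_i=g_{I_i}\vartheta_i$, with $\vartheta_i\sim Q_m$.

For $s=0$, the sum in (19) equals one. Lemma 3.5 and (18) then give $M_{k_0}=(1+o_P(1))M^*$, and also (i).

Let $s\ge1$ and fix $t>0$. We claim that $\bar\rho\to1$ in probability, uniformly over disjoint tuples with all $W_{I_i}>t$. By Lemma 3.4, we may assume $V_{I_i}\le C\epsilon_m$, at an arbitrarily small cost in probability. Likewise, we may restrict each $\vartheta_i$ to a compact set and each $nw_i$ to a compact subset of $(0,\infty)$. Then

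$$|\Sigma_i|^{1/2}/w_i=O(n\epsilon_m)\to0.$$

It remains to check the overlap condition of Lemma 3.1. Suppose that $\int\min(\phi_{\theta_i},\phi_{\theta_j})\ge c$ for some $i\ne j$. By (7) and affine invariance, the affine map $g_{I_i}^{-1}g_{I_j}$ has bounded coefficients. Since $|g_I^{-1}X_l|\le1$ for $l\in I$, the points $g_{I_i}^{-1}X_l$ with $l\in I_i\cup I_j$ are bounded. For $l\in I_j$ this yields

$$V_{I_i\cup\{l\}}\le CV_{I_i}\le C\epsilon_m.$$

With probability tending to one, however, every $(m+1)$-tuple has $V\ge\epsilon_{m+1}/\log n$, which is of larger order than $\epsilon_m$. The overlaps thus tend to zero, and Lemma 3.1 proves the claim.

The terms of the sum in (19) with some $W_{I_i}\le t$ total at most

$$s\Big(\sum_IW_I\mathbb 1\{W_I\le t\}\Big)\Big(\sum_IW_I\Big)^{s-1}.$$

By (14) and Lemma 3.4, this is small in probability as $t\downarrow0$, uniformly in large $n$. We may therefore replace $\bar\rho$ by one, and "disjoint" by "distinct", with an error $o_P(1)$. As $e_s$ is continuous on $\ell^1$, the sum converges in distribution to $(\lambda/m!)^{s/\beta}s!\,e_s(\xi)$, jointly in $s$.

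Finally, $n^{-(m+a)}\epsilon_m^{-m}=n^\kappa$, and $R_k=o_P(n^{s\kappa}M^*)$ by Lemma 3.5 and (18). This proves (ii).

The same estimates describe the posterior of the small groups and the parameters, up to labels and an error $o_P(1)$ in total variation. One selects disjoint tuples with probability proportional to $\prod_iW_{I_i}$, and then makes the three draws listed above. Part (iii) follows from Lemma 3.4. ∎

The limit in (iii) is the Poisson–Dirichlet law $\mathrm{PD}(\beta,0)$ of Pitman and Yor (1997). A bounded number of the $\binom nm$ candidate groups thus carries most of the posterior. Each superfluous component adds to the fitted density a peak whose height is of order $n^{d/(m-d)}$.

When $d=1$, the limit in (ii) depends on $f_0$ only through $k_0$. For $m=2$ we have $b_2=(2\pi)^{-1/2}$ and $\lambda=2\sqrt2$, and $\sum_jT_j^{-2}$ has the law of $\pi/(2G^2)$ with $G$ standard normal. Hence

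$$\frac1{\sqrt n}\,\frac{M_{k_0+1}}{M_{k_0}}\ \Longrightarrow\ \frac{15\pi\,(k_0+1)}{8\sqrt2\;G^2}.$$

## 4. A consistent alternative to the minimal constraint

Improper priors are defined only up to constants. We therefore consider any posterior on the order of the form

$$\Pi(k\mid X)\propto c_kM_k,\qquad 1\le k\le K,$$

where the fixed numbers $c_k>0$ absorb both these constants and the prior on $k$.

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, fix $K>k_0$. Whatever the $c_k$, we have $\Pi(k_0\mid X)\to1$ in probability if and only if*

$$m\ge4\quad(d=1),\qquad m\ge d+5\quad(d\ge2).$$

*If $(d,m)$ is $(1,3)$ or $(2,6)$, then $\Pi(k_0\mid X)$ converges in distribution to a random variable with values in $(0,1)$. In all remaining cases, $\Pi(K\mid X)\to1$ in probability.*

*Proof.* By Theorem 3.1, the three conclusions correspond respectively to $\kappa<0$, $\kappa=0$ and $\kappa>0$. Now

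$$\kappa=\frac{d^2}{m-d}-\frac{d^2-d+2}4,$$

so $\kappa<0$ exactly when $m-d>4d^2/(d^2-d+2)$. The right-hand side equals $2$ for $d=1$ and $4$ for $d=2$. It lies strictly between $4$ and $5$ for $d\ge3$. ∎

**Table 1.** The exponent $\kappa$. Consistency requires a negative entry.

| | $m=d+1$ | $m=d+2$ | $m=d+3$ | $m=d+4$ | $m=d+5$ |
|---|---|---|---|---|---|
| $d=1$ | $1/2$ | $0$ | $-1/6$ | $-1/4$ | $-3/10$ |
| $d=2$ | $3$ | $1$ | $1/3$ | $0$ | $-1/5$ |
| $d=3$ | $7$ | $5/2$ | $1$ | $1/4$ | $-1/5$ |
| $d=10$ | $77$ | $27$ | $31/3$ | $2$ | $-3$ |

Calibrating the $c_k$ on a fixed training sample leaves the threshold unchanged, since it only makes them positive random variables that do not depend on $n$. Removing the bound $K$ does not help when $\kappa>0$: Theorem 3.1 then shows that every finite set of orders has posterior probability tending to zero.

As $m$ increases, $\kappa$ decreases to $d-a$, whereas the BIC corresponds to the exponent $-a$. For every fixed $m$, the penalty per superfluous component thus falls short of the BIC penalty by more than $d\log n$, to first order.

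## 5. Independent priors on the components

In practice, $J_k$ is often replaced by independent priors on the components (Figueiredo and Jain, 2002; Stoneking, 2014). Consider

$$\prod_{i=1}^kp_i^{\alpha-1}\,dp\ \prod_{i=1}^k|\Sigma_i|^{b/2}\nu(d\theta_i),\qquad\alpha>0,\quad b\in\{0,1\}.\tag{20}$$

The choice $b=0$ gives each component its own Jeffreys prior, while $b=1$ gives it the independence Jeffreys prior $|\Sigma|^{-(d+1)/2}$. Let $\widetilde M_k$ denote (3) under the prior (20).

**Theorem 5.1.** *Under the assumptions of Theorem 3.1,*

$$\widetilde M_{k_0}/\widetilde M_{k_0+1}=O_P\big(n^{\alpha-m(d-b)/(m-d)}\big).$$

*In particular, if $\alpha\le d-b$, the Bayes factor in favour of one superfluous component tends to infinity in probability for every fixed $m\ge d+1$.*

*Proof.* Formula (4) holds for the new component prior with a different constant, with $V_I^{b-r}$ in place of $V_I^{-r}$, and with $r-b\ge d$ degrees of freedom. The resulting normal–inverse-Wishart law is proper and still has moments of some positive order.

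The case $s=0$ of Lemma 3.5 does not use Lemma 3.2. From the prior it needs only this moment property, finite total mass for the weights, and polynomial bounds on the integral of $q_m$ and on the mass of $\Theta_n$. These all hold for (20). As before, $\widetilde M_{k_0}=(1+o_P(1))\widetilde M^*$, where $\widetilde M^*$ is the analogue of $M^*$.

In $\widetilde M_{k_0+1}$, keep only the principal pairs whose small group $I$ maximizes $W_I$. The prior factorizes exactly, with weight factor $w_0^{\alpha k_0-1}w_1^{\alpha-1}$. Since $f_0$ is bounded, the computation leading to (19) gives

$$\widetilde M_{k_0+1}\ge c\,\widetilde M^*\,n^{-m-\alpha}V_I^{b-m}$$

with probability tending to one. By Lemma 3.4, $V_I=O_P(\epsilon_m)$. The result follows from $n^{-m}\epsilon_m^{b-m}=n^{m(d-b)/(m-d)}$. ∎

The inconsistency statement covers uniform and Dirichlet$(1/2,\dots,1/2)$ weights, for $b=0$ in every dimension and for $b=1$ when $d\ge2$. It does not cover the univariate prior $d\mu\,d\sigma/\sigma$.

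## 6. Conclusion

The failure of the Jeffreys prior found by Grazian and Robert extends beyond improperness. If only the infinite terms are deleted from the marginal likelihood, the posterior is proper, but it selects the largest order allowed. The flattest groups in the sample dominate the remaining terms, and they determine both the rate and the limit law of the Bayes factors. Raising the minimal group size to four on the line, or to $d+5$ in higher dimension, is necessary and sufficient for consistency over a bounded range of orders.

No fixed group size prevents superfluous components from collapsing. Group sizes that grow with $n$, and consistency over an unbounded range of orders, are not settled here.
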